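# Iterated *L*-estimators in the linear model and Hardy's inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fixed points of Welsh's one-step *L*-estimator of a regression slope, for a nonnegative, piecewise continuous weight function $h$ and no quantile terms. The asymptotic relation with *M*-estimators suggests that a positive $h$ should give a unique fixed point. We show that uniqueness for all data holds if and only if $h$ is positive, locally absolutely continuous and satisfies the Hardy inequality $\frac14\int(h'/h)^2w^2\le\int w'^2$ on $(0,1)$. This excludes trimming and forces $h(u)\ge c\,u(1-u)$, a bound attained by the logistic weights. We also characterise global convergence of the iteration in simple regression and give a sufficient condition in multiple regression. For symmetric $h$ of bounded variation, continuous and positive at $1/2$, the same inequality on $(0,1/2)$ characterises consistency of all fixed points under symmetric heteroscedastic errors (with bounded regressors, finite variance and zero in the conditional support). When it fails, spurious fixed points persist even under conditionally normal errors.

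*Key words and phrases:* Hardy inequality, heteroscedasticity, multiple roots, one-step estimators, trimmed mean.

## 1. Introduction

Let the observations satisfy

$$Y_j=x_j^\top\beta_0+Z_j,\qquad 1\le j\le n, \tag{1.1}$$

where $\beta_0\in\mathbb R^d$ is the slope and the intercept is absorbed into the errors. The design $X$, with rows $x_j^\top$, is always assumed to have rank $d\ge1$ and columns summing to zero. The case $d=1$ is called simple regression.

For $r\in\mathbb R^n$ with empirical distribution function $F_r$, and a weight function $h$ on $(0,1)$, put

$$\Psi_h(r)_j=-\int\{I(r_j\le y)-F_r(y)\}\,h(F_r(y))\,dy .$$

The one-step *L*-estimator of Welsh (1987*a*, 1987*b*), in its type II form and without quantile terms, replaces a preliminary slope $\beta$ by

$$M_h(\beta)=\beta+(X^\top X)^{-1}X^\top\Psi_h(Y-X\beta). \tag{1.2}$$

The usual normalisation is $\int h=1$. Other multiples of $h$ change only the length of the step.

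Jurečková and Welsh (1990) compared three estimators: this one, the one-step *M*-estimator of Bickel (1975), and the full *M*-estimator of Huber (1973). The comparison has a missing fourth member, an *L*-estimator which needs no preliminary estimate. We define an *iterated L-estimator* to be a fixed point of (1.2), that is, a root of

$$X^\top\Psi_h(Y-X\beta)=0. \tag{1.3}$$

For the trimmed mean, (1.3) makes the Winsorised residuals orthogonal to the design. We ask which weight functions make this a well-defined and consistent estimator.

Related *L*- and *M*-estimators satisfy $h(F(z))=\psi'(z)$, up to scale, where $F$ is the error distribution. With the scale fixed, a nondecreasing $\psi$ gives a convex set of roots, and a strictly increasing $\psi$ gives at most one. Nondecreasing rank scores also lead to a convex problem (Jaeckel (1972)). One would therefore expect the answer to be $h>0$. The correct answer is the inequality

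$$\frac14\int\Big(\frac{h'}{h}\Big)^2w^2\,du\le\int w'^2\,du \tag{1.4}$$

for all test functions $w$. On $(0,1)$ it characterises uniqueness for all data (Theorem 3.2). On $(0,1/2)$, for the symmetric weights and models specified in Section 2, it characterises consistency under heteroscedasticity (Theorem 5.1). Every trimmed mean fails both tests.

The closest work on iteration concerns other estimators. Welsh and Ronchetti (2002) compared forms of one-step *M*-estimation through higher order expansions. Johansen and Nielsen (2013) obtained tightness and asymptotic fixed point results for iterated one-step Huber-skip estimators, and Jiao (2026) did so for instrumental variables regression. Those results describe the iterates near the true parameter, as do the results of Welsh (1987*b*) and Jurečková and Welsh (1990) for (1.2). We know of no earlier criterion for global uniqueness, convergence or consistency in (1.3). The *L*-estimators built from regression quantiles (Koenker and Portnoy (1987)) are a different construction and are not considered here.

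Our method is to express the directional derivatives of (1.3) as a tridiagonal quadratic form in partial sums of the regressors. Its continuous limit is a Sturm–Liouville form. The other tools are classical: the ground state substitution, the Perron–Frobenius theorem and the covariance bound of Hoeffding (1940).

Section 2 contains the notation and conditions. Sections 3–5 treat uniqueness, convergence and consistency. Section 6 returns to identically distributed errors and to the relation with *M*-estimators.

## 2. Notation and conditions

A *weight function* is a locally bounded real function on $(0,1)$ which has finitely many discontinuities and is continuous from one side at each of them. We write $h\in\mathcal H(a,b)$ if $h$ is positive and locally absolutely continuous on $(a,b)$ and (1.4) holds for all $w\in C_c^\infty(a,b)$. By density and Fatou's lemma, (1.4) then holds for all $w\in H_0^1(a,b)$. Put $\mathcal H=\mathcal H(0,1)$.

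Write $h_i=h(i/n)$, and call a vector *centred* if its coordinates sum to zero. Let $T_hr$ be the centred vector with successive differences $h_i(r_{i+1}-r_i)$. Then

$$\Psi_h(r)=T_hr\qquad\text{if } r_1\le\dots\le r_n,$$

and $\Psi_h$ commutes with permutations. Thus $\Psi_h$ is piecewise linear, Lipschitz and positively homogeneous.

For a centred $v$, let $S_i=v_1+\dots+v_i$, so that $S_0=S_n=0$. The vector $S=(S_1,\dots,S_{n-1})$ determines $v$ and can be prescribed freely. Summation by parts gives

$$v^\top T_hr=-\sum_{i=1}^{n-1}h_iS_i(r_{i+1}-r_i). \tag{2.1}$$

In particular, $v^\top T_hv$ equals

$$Q_h(S)=\sum_{i=1}^{n-1}h_iS_i(2S_i-S_{i-1}-S_{i+1})=\sum_{i=1}^n(S_i-S_{i-1})(h_iS_i-h_{i-1}S_{i-1}). \tag{2.2}$$

The symmetric matrix $J_n(h)$ of this form is tridiagonal, with diagonal entries $2h_i$ and adjacent entries $-(h_i+h_{i+1})/2$.

We use two consequences repeatedly. First, a nondecreasing centred vector has all $S_i\le0$. Comparing (2.1) with the case $h=1$ therefore gives

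$$v^\top\Psi_h(v)\ge(\min_ih_i)\,|v|^2\qquad\text{for centred }v. \tag{2.3}$$

Second, suppose that the numbers $h_iS_i$ take both signs. By (2.1), there is a strictly increasing $Y$ with $v^\top T_hY=0$. For this $Y$,

$$v^\top\Psi_h(Y+tv)=t\,Q_h(S)\qquad\text{for $t$ near }0. \tag{2.4}$$

Sections 3 and 4 are deterministic. In Section 5 we impose the following conditions.

CONDITION. (S1) The weight function $h$ is nonnegative and of bounded variation, $h(u)=h(1-u)$, and $h$ is continuous and positive at $1/2$.

(S2) In (1.1), $x_j=\xi_j-\bar\xi$, where the $(\xi_j,Z_j)$ are independent copies of $(\xi,Z)$. The vector $\xi$ is bounded with nonsingular covariance, and $EZ^2<\infty$. The conditional law of $Z$ given $\xi$ is symmetric about zero and has zero in its support.

In Section 6 we use the following conditions instead.

CONDITION. (A1) The design is nonrandom, $\max_j|x_j|\le C$, and $n^{-1}X^\top X\to\Gamma$ with $\Gamma$ nonsingular.

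(A2) The weight function is $h=h_a+h_s\ge0$ with $\int h=1$, where $h_a$ is Lipschitz and $h_s$ is a step function vanishing near $0$ and $1$.

(A3) The $Z_j$ are independent with common distribution $F$, whose density $f$ is positive, bounded and uniformly continuous. Unless $h$ vanishes near $0$ and $1$, $\int\{F(1-F)\}^{1/2}dy<\infty$.

Under (S1) or (A2) we extend $h$ to $0$ and $1$ by continuity. The vector of errors is denoted by $\mathbf Z$.

## 3. Uniqueness for iterated *L*-estimators

We treat a fixed sample size first. The following lemma allows two weight functions because both will be needed in Section 4.

LEMMA 3.1. *Suppose that all $h_i$ and $k_i$ are positive and that every proper principal submatrix of $J_n(k)$ is positive semidefinite. If $v\ne0$ is centred and $v^\top\Psi_h(r)=0$, then both one-sided derivatives of $t\mapsto v^\top\Psi_k(r+tv)$ at zero are positive.*

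PROOF. It suffices to treat the right derivative, since $v$ may be replaced by $-v$. Relabel so that $r+tv$ is nondecreasing for small $t>0$. The derivative is then $Q_k(S)$, and $r_{i+1}=r_i$ implies $v_{i+1}\ge v_i$.

Suppose that $S$ takes both signs. Its positive and negative parts have disjoint proper supports, and the off-diagonal entries of $J_n(k)$ are nonpositive. Hence

$$Q_k(S)\ge Q_k(S^+)+Q_k(S^-)\ge0 .$$

The vectors taking both signs form an open set. If $Q_k(S)=0$, then $S$ is a local minimum of $Q_k$, so $J_n(k)$ is positive semidefinite with null vector $S$. But $J_n(k)$ is irreducible, so by the Perron–Frobenius theorem an eigenvector for its smallest eigenvalue has constant sign. Therefore $Q_k(S)>0$.

Suppose instead that $S$ does not take both signs. The hypothesis and (2.1) give $S_i(r_{i+1}-r_i)=0$ for every $i$. Thus $v_{i+1}\ge v_i$ whenever $S_i\ne0$, and the terms $-S_i(v_{i+1}-v_i)$ have a common sign. Their sum is $|v|^2$, so $Q_k(S)\ge(\min_i k_i)|v|^2>0$. □

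THEOREM 3.1. *Fix $n\ge2$ and arbitrary real $h_1,\dots,h_{n-1}$. The following are equivalent.*

(a) *Equation (1.3) has exactly one root for every design and every $Y$.*

(b) *It has at most one root for every simple regression design and every $Y$.*

(c) *After replacing $h$ by $-h$ if necessary, all $h_i$ are positive and every proper principal submatrix of $J_n(h)$ is positive semidefinite.*

PROOF. Assume (c). By (2.3) and the Lipschitz property, $(Xb)^\top\Psi_h(Y+Xb)>0$ on a large sphere. Brouwer's theorem gives a root. Suppose that there are two, with residual vectors $r$ and $r+v$. Then $\phi(t)=v^\top\Psi_h(r+tv)$ vanishes at $0$ and $1$. By Lemma 3.1, the continuous function $\phi$ crosses strictly upwards at each of its zeros, so it cannot have two. This proves (a), which implies (b).

Assume (b). If $v$ is centred and nondecreasing with a single jump, at $i$, then $v^\top\Psi_h(v)=h_i|v|^2$. Unless the $h_i$ have one strict sign, some convex combination $v\ne0$ of such vectors satisfies $v^\top\Psi_h(v)=0$. Every $\beta\le0$ is then a root for $X=v$, $Y=0$. We may therefore assume that all $h_i>0$.

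If (c) fails, some $S$ with a zero coordinate has $Q_h(S)<0$. A small change in that coordinate makes $S$ take both signs. Choose $Y$ as in (2.4) and let $X=v$. The function $v^\top\Psi_h(Y+tv)$ crosses zero downwards at $t=0$, and by (2.3) it tends to $\pm\infty$ as $t\to\pm\infty$. It has at least three zeros, contrary to (b). □

To let $n$ vary, put $\mathcal Q_h(G)=-\int hGG''\,du$ for $G\in C_c^\infty(0,1)$. By (2.2) and Riemann summation,

$$nQ_h(S)\to\mathcal Q_h(G)\qquad\text{when }S_i=G(i/n). \tag{3.1}$$

LEMMA 3.2. *Let $h$ be a weight function, of arbitrary sign.*

(a) *If $h\not\equiv0$ on $(a,b)$, then $\mathcal Q_h\ge0$ on $C_c^\infty(a,b)$ if and only if $h\in\mathcal H(a,b)$.*

(b) *If $h\in\mathcal H(0,m/n)$, where $m\le n$, then $Q_h(S)\ge0$ whenever $S_i=0$ for $i\ge m$.*

PROOF. Suppose that $\ell=\log h$ is locally in $H^1$, as it is when $h\in\mathcal H(a,b)$. Let $G$ be Lipschitz with compact support, and put $w=h^{1/2}G$. Then $G'=h^{-1/2}(w'-\ell'w/2)$ and $(hG)'=h^{1/2}(w'+\ell'w/2)$, so

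$$\int G'(hG)'=\int w'^2-\frac14\int\ell'^2w^2. \tag{3.2}$$

For smooth $G$ the left side is $\mathcal Q_h(G)$. This proves the "if" part of (a).

For (b), interpolate the values $0,S_1,\dots,S_{m-1},0$ linearly at the nodes $\varepsilon,1/n,\dots,(m-1)/n,m/n-\varepsilon$. The left side of (3.2) is nonnegative, and by (2.2) it tends to $nQ_h(S)$ as $\varepsilon\to0$.

Now suppose that $\mathcal Q_h\ge0$ on $C_c^\infty(a,b)$. Taking $G(u)=N^{-1}\eta(u)\sin Nu$ and letting $N\to\infty$ gives $\int h\eta^2\ge0$ for every test function $\eta$. Hence $h\ge0$ on $(a,b)$.

Let $\rho_\varepsilon$ be a smooth probability density supported in $[-\varepsilon,\varepsilon]$, and put $h_\varepsilon=\varepsilon+h*\rho_\varepsilon$. For $G\in C_c^\infty(a+\varepsilon,b-\varepsilon)$,

$$\mathcal Q_{h_\varepsilon}(G)=\varepsilon\int G'^2+\int\rho_\varepsilon(s)\,\mathcal Q_h(G(\cdot+s))\,ds\ge0 .$$

By (3.2), $h_\varepsilon$ satisfies (1.4) on that interval. Taking $w=1$ on a given compact interval shows that $(\log h_\varepsilon)'$ is bounded in $L^2$ there. Also, $h$ is positive at some point of continuity, and at that point $\log h_\varepsilon$ converges.

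A subsequence of $\log h_\varepsilon$ therefore converges locally uniformly, and weakly in $H^1$ on compact intervals, to a function $\ell$. We have $h=e^\ell$ at continuity points, and hence on all of $(a,b)$ by one-sided continuity. Weak lower semicontinuity gives (1.4). □

THEOREM 3.2. *Let $h\not\equiv0$ be a nonnegative weight function.*

(a) *If $h\in\mathcal H$, then (1.3) has exactly one root for every $n$, every design and every $Y$.*

(b) *If $h\notin\mathcal H$, then for every sufficiently large $n$ there is a nonempty open set of simple regression data $(X,Y)$ for which the set of roots has at least three connected components.*

PROOF. Part (a) follows from Lemma 3.2(b), with $m=n$, and Theorem 3.1.

For (b), we first find a test function $G$ with $\mathcal Q_h(G)<0$ which vanishes on an interval where $h>0$. Choose $u_1<u_2$ inside an open interval on which $h>0$. If $h$ fails to belong to $\mathcal H(0,u_2)$ or to $\mathcal H(u_1,1)$, apply Lemma 3.2(a) on that interval. The resulting $G$ vanishes near $u_2$ or $u_1$. Otherwise $h>0$ everywhere, and we apply the lemma on $(0,1)$.

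After adding a small test function supported in the interval just found, we may assume that $hG$ takes both signs, each on an open interval. By (3.1), for all large $n$ there is an $S$ such that $Q_h(S)<0$ and the $h_iS_i$ take both signs. Perturb $S$ so that $v$ has distinct coordinates. Sorting $\pm v$ and using (2.1) then gives $(\pm v)^\top\Psi_h(\pm v)>0$.

Take $X=v$ and $Y$ as in (2.4). The function $v^\top\Psi_h(Y+tv)$ has signs $-,+,-,+$ at four increasing values of $t$. These signs persist under small changes of $X$ and $Y$. □

The next result shows which weights are available.

THEOREM 3.3. (a) *If $h$ is positive and locally absolutely continuous, and $u(1-u)|h'(u)|\le h(u)$ almost everywhere, then $h\in\mathcal H$. In particular, $\mathcal H$ contains all positive concave functions.*

(b) *If $h\in\mathcal H$ and $0<s<t<1$, then*

$$\Big|\log\frac{h(t)}{h(s)}\Big|\le\{L(L+4)\}^{1/2},\qquad L=\log\frac{t(1-s)}{s(1-t)} .$$

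*Consequently $h(u)\ge e^{-2}h(1/2)\,u(1-u)$ for all $u$.*

PROOF. Let $\rho(u)=\{u(1-u)\}^{1/2}$. Since $\rho''=-1/(4\rho^3)$, we have the classical identity

$$\int w'^2-\frac14\int\frac{w^2}{\rho^4}=\int\rho^2\{(w/\rho)'\}^2\ge0 .$$

This gives the first assertion of (a). A positive concave function satisfies $-1/(1-u)\le h'/h\le1/u$, which gives the second.

For (b), take $w=\rho$ on $[s,t]$, continued linearly to zero at $0$ and $1$. Then $\int w'^2=1+L/4$, so (1.4) gives $\int_s^t(h'/h)^2\rho^2\le L+4$. Since $\int_s^t\rho^{-2}=L$, the Cauchy–Schwarz inequality gives the first bound. For the second, put one endpoint at $1/2$ and use $\{L(L+4)\}^{1/2}\le L+2$. □

Thus $u^a(1-u)^b\in\mathcal H$ exactly when $|a|,|b|\le1$. Up to a constant, no weight in $\mathcal H$ discounts the tails more than $6u(1-u)$, the efficient weight for logistic errors. The efficient weight for the hyperbolic secant density, $2\sin^2\pi u$, is excluded, although the related *M*-estimator minimises a strictly convex function. Smooth weights bounded away from zero can fail too: by Wirtinger's inequality, $e^{cu}\in\mathcal H$ exactly when $|c|\le2\pi$.

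For trimmed means, uniqueness can be recovered by restricting the design. Let $h_i=I(m<i<n-m)$, and let $\kappa$ be the largest diagonal entry of $X(X^\top X)^{-1}X^\top$. Up to centring, $T_h$ replaces the first $m$ coordinates of $v$ by $v_{m+1}$ and the last $m$ by $v_{n-m}$. For every permutation $v$ of a vector in the column space of $X$, it follows that

$$v^\top T_hv\ge|v|^2-4m\max_jv_j^2\ge(1-4m\kappa)|v|^2 .$$

There is therefore exactly one root when $4m\kappa<1$. The constant is sharp. Take $n=4m$, $Y_j=j$, and $x_j=-1$ for $m<j\le3m$, $x_j=1$ otherwise. Then $4m\kappa=1$, and every $\beta$ near zero is a root.

## 4. Convergence of the iteration

We say that (1.2) *converges globally* for given data if its iterates converge to one and the same limit from every starting value.

If $k\in\mathcal H$ and $v$ is centred, Lemma 3.2(b) shows that $t\mapsto v^\top\Psi_k(r+tv)$ is nondecreasing. If also $v\ne0$ and $v^\top\Psi_g(r)=0$ for some positive weight $g$, Lemma 3.1 gives

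$$v^\top\{\Psi_k(r+v)-\Psi_k(r)\}>0. \tag{4.1}$$

We also use an elementary fact. If a continuous map of a Euclidean space fixes zero and strictly reduces the norm of every other vector, then all its orbits tend to zero.

THEOREM 4.1. *Let $h$ be a nonnegative weight function. The iteration converges globally for all $n$ and all simple regression data if and only if $h\in\mathcal H$ and $2-h\in\mathcal H$.*

PROOF. Every root is a fixed point, so $h\in\mathcal H$ is necessary by Theorem 3.2 (the case $h\equiv0$ is trivial). Assume that it holds. Let $\hat\beta$ be the root and $\hat r$ its residual vector, and scale $X=v$ so that $|v|=1$. In the coordinate $t=\hat\beta-\beta$, the iteration is

$$N(t)=t-\phi(t),\qquad\phi(t)=v^\top\Psi_h(\hat r+tv).$$

Suppose that $2-h\in\mathcal H$. By (4.1), both $\phi(t)$ and

$$2t-\phi(t)=v^\top\{\Psi_{2-h}(\hat r+tv)-\Psi_{2-h}(\hat r)\}$$

have the strict sign of $t$. Hence $|N(t)|<|t|$ for $t\ne0$, and the iteration converges.

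Suppose that $2-h\notin\mathcal H$. If $h\equiv2$, then $N(t)=-t$. Otherwise Lemma 3.2(a) gives a test function with $\mathcal Q_{2-h}(G)<0$, which we may perturb to take both signs. By (3.1) and (2.4), there are data with $|v|=1$ for which

$$\phi'(0)=Q_h(S)=2-Q_{2-h}(S)>2 .$$

Then $N(N(t))>t$ for small $t>0$. Either $N\circ N$ has a positive fixed point, or this inequality holds for all $t>0$. In both cases some orbit does not tend to zero. □

THEOREM 4.2. *If $h\in\mathcal H$ and $2/h-1\in\mathcal H$, the iteration converges globally for every $n$, every design and every $Y$.*

PROOF. Put $k=2/h-1$, and let $P$ be the orthogonal projection on the column space of $X$. Let $\hat r$ be the residual vector at the root and $\hat u=\Psi_h(\hat r)$, so that $P\hat u=0$. For the current residual vector $r$, write $z=r-\hat r$ and $e=\Psi_h(r)-\hat u$. One step replaces $z$ by $P(z-e)$.

Since $\Psi_h$ preserves the order of the coordinates, $\Psi_k\circ\Psi_h=\Psi_{kh}=\Psi_{2-h}$. Hence $2z-e=\Psi_k(\hat u+e)-\Psi_k(\hat u)$, and

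$$|z|^2-|z-e|^2=e^\top\{\Psi_k(\hat u+e)-\Psi_k(\hat u)\}\ge0. \tag{4.2}$$

Thus $|P(z-e)|\le|z|$. If equality holds, then (4.2) vanishes and $e$ lies in the column space. The latter gives $e^\top\Psi_1(\hat u)=e^\top\hat u=0$, so (4.1) forces $e=0$. Then $r$ is the residual vector of a root, and $z=0$. □

For $h(u)=4u(1-u)$ we have $2/h-1=\cosh\log\{u/(1-u)\}$, which satisfies Theorem 3.3(a). The logistic *L*-estimator can therefore be computed for all data, from any starting value, by repeating two thirds of Welsh's step. We do not know whether the condition of Theorem 4.2 is necessary.

## 5. Consistency under symmetric errors

Under (S2), an *M*-estimator with an intercept, a fixed scale and a bounded, continuous, odd, strictly increasing $\psi$ is consistent, by convexity. We now determine when the same is true of iterated *L*-estimators.

Assume (S1). For square integrable random variables $W$ and $R$, let $F_R$ be the distribution function of $R$. Put $\psi_R(z)=\int_0^zh(F_R(y))\,dy$ and

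$$\Lambda(W,R)=\operatorname{Cov}(W,\psi_R(R))=-\int\operatorname{Cov}(W,I(R\le y))\,h(F_R(y))\,dy. \tag{5.1}$$

At the empirical law of the pairs $(w_j,r_j)$, this equals $n^{-1}w^\top\Psi_h(r)$.

Suppose that $(W_n,R_n)\to(W,R)$ in $L^2$, and that either $h$ is continuous or $F_R$ is strictly increasing. Then

$$\Lambda(W_n,R_n)\to\Lambda(W,R). \tag{5.2}$$

Indeed, the functions $\psi_{R_n}$ are uniformly Lipschitz and converge pointwise to $\psi_R$, so $\psi_{R_n}(R_n)\to\psi_R(R)$ in $L^2$. By Skorokhod's representation, weak convergence with convergence of second moments is also sufficient.

LEMMA 5.1. *Assume* (S1) *and $h\in\mathcal H(0,1/2)$. Let $W$ be bounded and nonconstant, and let $EV^2<\infty$. Suppose that the conditional law of $V$ given $W$ is symmetric about zero and has zero in its support. Then $\Lambda(W,W+V)>0$.*

PROOF. The hypotheses make $h$ continuous and positive on $(0,1)$. The variables $R=W+V$ and $R^*=W-V$ have the same law. Let $q$ be its quantile function and let $U$ be uniform on $(0,1)$.

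By Hoeffding (1940), the covariance of two variables with given marginals is minimised by the oppositely ordered coupling, and only by it. The support of $(R^*,R)$ contains points $(w_1,w_1)$ and $(w_2,w_2)$ with $w_1<w_2$. Since $0<F_R<1$ on $(w_1,w_2)$, we have $\psi_R(w_1)<\psi_R(w_2)$. Thus $R^*$ and $\psi_R(R)$ are not oppositely ordered, and

$$2\Lambda(W,R)=\operatorname{Cov}(R+R^*,\psi_R(R))>\Lambda\big(q(U)+q(1-U),\,q(U)\big).$$

It remains to show that the right side is nonnegative. By (5.2), we may suppose that $q$ is the empirical quantile function of $r_1\le\dots\le r_n$, with $n=2m$. Let $\check r$ be the reversed vector and $v$ the centred version of $r+\check r$. The right side is then $n^{-1}v^\top T_hr$.

The vector $v$ is invariant under reversal, and $T_h$ commutes with reversal because $h$ is symmetric. Hence

$$v^\top T_hr=v^\top T_h\check r=\tfrac12Q_h(S).$$

Here $S_{n-i}=-S_i$ and $S_m=0$. So $\frac12Q_h(S)=Q_h(S_1,\dots,S_{m-1},0,\dots,0)$, which is nonnegative by Lemma 3.2(b). □

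THEOREM 5.1. *Assume* (S1).

(a) *If $h\in\mathcal H(0,1/2)$, then in every model satisfying* (S2), *almost surely, (1.3) has a root for all large $n$ and the largest distance from a root to $\beta_0$ tends to zero.*

(b) *If $h\notin\mathcal H(0,1/2)$, there are a constant $\delta>0$ and a simple regression model satisfying* (S2), *with finitely many values of $\xi$ and conditionally normal errors, such that almost surely (1.3) has a root above $\beta_0+\delta$ and a root below $\beta_0-\delta$ for all large $n$.*

PROOF. (a) Almost surely, the empirical law of $(\xi,Z)$ converges weakly and in second moments. On this event, let $e_n\to e$ be unit vectors and let $0\le s_n\to s<\infty$. By (5.2) and Lemma 5.1,

$$n^{-1}(Xe_n)^\top\Psi_h(Xe_n+s_n\mathbf Z)\to\Lambda(\xi^\top e,\ \xi^\top e+sZ)>0 .$$

Fix $\varepsilon>0$. By compactness and homogeneity, for large $n$ we have $(Xb)^\top\Psi_h(\mathbf Z+Xb)>0$ for all $|b|\ge\varepsilon$. With $b=\beta_0-\beta$, this excludes roots outside the ball of radius $\varepsilon$. Brouwer's theorem gives a root inside it.

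(b) We construct a model in which $\lambda(t)=\Lambda(\xi,Z+t\xi)$ has a negative derivative at zero but is positive for large $t$.

*The model.* For bounded Borel $g$, put

$$B(g)=\int hg^2\,du+\int g(u)\Big\{\int_0^ug\Big\}\,dh(u).$$

Integration by parts gives $B(G')=\mathcal Q_h(G)$ for test functions $G$. By Lemma 3.2(a), some $G\in C_c^\infty(0,1/2)$ has $\mathcal Q_h(G)<0$. Extend it by $G(1-u)=-G(u)$. Then $G'$ is symmetric about $1/2$, has integral zero, and satisfies $B(G')<0$.

Choose $\eta\in(0,1/2)$ such that $h$ is bounded away from zero on $|u-1/2|<\eta$. Since $dh$ has finite variation, $B$ is continuous under uniform convergence. We can therefore approximate $G'$ by a step function $\gamma$ with $\int\gamma=0$ and $B(\gamma)<0$, taking distinct values $c_1,\dots,c_N$ on bands

$$a_{i-1}\le|u-1/2|<a_i,\qquad 0=a_0<\dots<a_N=1/2 .$$

We can also arrange that $\pi_i=2(a_i-a_{i-1})<\eta$ and that $h$ is continuous at every $1/2\pm a_i$. Let $\xi=c_i$ with probability $\pi_i$, so that $E\xi=0$. Given $\xi=c_i$, let $Z$ be normal with mean zero and standard deviation $K^i$, where $K$ is chosen below.

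*The derivative at zero.* Let $q_t$ be the quantile function of $Z+t\xi$. Substituting $h(s)=h(0)+\int I(u<s)\,dh(u)$ in (5.1) gives

$$\lambda(t)=h(0)\,tE\xi^2+\int E\big[\xi\{Z+t\xi-q_t(u)\}^+\big]\,dh(u).$$

Put $U=F_Z(Z)$ and $g_K(u)=E(\xi\mid U=u)$, using the continuous version. Implicit differentiation gives $\partial_tq_t(u)=g_K(u)$ at $t=0$. Moreover $|q_t-q_0|\le|t|\max_i|c_i|$, so we may differentiate under the integral. Since $E\{\xi I(U>u)\}=-\int_0^ug_K$, we obtain

$$\lambda'(0)=E\{\xi^2h(U)\}+\int g_K(u)\Big\{\int_0^ug_K\Big\}\,dh(u). \tag{5.3}$$

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For $z\ne0$, as $K\to\infty$,

$$F_Z(K^iz)\to\tfrac12+a_{i-1}\operatorname{sgn}z+\pi_i\{\Phi(z)-\tfrac12\}.$$

If $a_{i-1}<|u-1/2|<a_i$, then $z_K=q_0(u)/K^i$ therefore has a finite nonzero limit. Given $U=u$, the probability that $\xi=c_l$ is proportional to $\pi_lK^{i-l}\varphi(K^{i-l}z_K)$. This expression has a positive limit for $l=i$ and tends to zero otherwise.

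Thus the conditional law of $\xi$ concentrates at $\gamma(u)$, except on a finite set which carries no mass for $dh$. By bounded convergence, (5.3) tends to $B(\gamma)<0$. Fix $K$ such that $\lambda'(0)<0$.

*Large $t$.* We have $\lambda(t)/t=\Lambda(\xi,\xi+Z/t)$ for $t>0$. Put $D(y)=-E\{\xi I(\xi\le y)\}\ge0$. The function $-E\{\xi I(\xi+Z/t\le y)\}$ is within $E|\xi Z|/t$ of $D$ in $L^1(dy)$, so

$$\lambda(t)/t=\int D(y)\,h(F_{\xi+Z/t}(y))\,dy+o(1).$$

Because all $\pi_i<\eta$, there is a gap between consecutive values of $\xi$ on which $|F_\xi-1/2|<\eta$. On this gap $D>0$. Fatou's lemma gives $\liminf_{t\to\infty}\lambda(t)/t>0$.

*The roots.* By the symmetry of $h$ and of the errors, $\lambda$ is odd. Hence $\lambda(t_1)<0<\lambda(t_2)$ for some $0<t_1<t_2$. By (5.2), the continuous function $n^{-1}X^\top\Psi_h(\mathbf Z+tX)$ converges almost surely to $\lambda(t)$ at $\pm t_1$ and $\pm t_2$. It therefore eventually has zeros in both $(t_1,t_2)$ and $(-t_2,-t_1)$. Take $\delta=t_1$. □

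In the model of part (b), the population version of (1.2) has derivative $1-\lambda'(0)/E\xi^2>1$ at $\beta_0$. The true slope is thus a repelling fixed point.

Part (b) applies to the $\alpha$-trimmed mean for every $0<\alpha<1/2$. For $\alpha<1/3$, three design points suffice. Take $\gamma=1$ on a central band, $\gamma=2$ on a thin band around $\alpha$ and $1-\alpha$, and on the outer band the value which makes $\int\gamma=0$. With $\int h=1$, we find $B(\gamma)\to-1$ as the thin band shrinks. On the first gap $F_\xi$ is close to $2\alpha\in(\alpha,1-\alpha)$, so the argument for large $t$ still applies.

## 6. Asymptotic relations

With identically distributed errors, the Hardy inequality plays no part in the asymptotic theory on bounded sets. Put

$$\psi_L(z)=-\int\{I(z\le y)-F(y)\}\,h(F(y))\,dy .$$

Under (A1)–(A3), Theorem 3.1 of Jurečková and Welsh (1990) shows that every estimator $\tilde\beta_n=\beta_0+O_p(n^{-1/2})$ satisfies

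$$M_h(\tilde\beta_n)-\beta_0=(X^\top X)^{-1}\sum_{j=1}^nx_j\psi_L(Z_j)+O_p(n^{-1}). \tag{6.1}$$

THEOREM 6.1. *Assume* (A1)–(A3) *and fix $A>0$. With probability tending to one, (1.3) has exactly one root $\hat\beta_n$ in $|\beta-\beta_0|\le A$, and*

$$\hat\beta_n-\beta_0=(X^\top X)^{-1}\sum_{j=1}^nx_j\psi_L(Z_j)+O_p(n^{-1}).$$

*If $h\in\mathcal H$, there is no other root.*

PROOF. For $|b|\le A$, let $F_{n,b}$ be the empirical distribution function of $\mathbf Z-Xb$, and put $\bar F_{n,b}=EF_{n,b}$. Since $\sum x_j=0$,

$$U_n(b):=n^{-1}X^\top\Psi_h(\mathbf Z-Xb)=-\int\{m_n(y,b)+W_n(y,b)\}\,h(F_{n,b}(y))\,dy,$$

where

$$m_n=n^{-1}\sum_jx_j\{F(y+x_j^\top b)-F(y)\},\qquad W_n=n^{-1}\sum_jx_j\{I(Z_j\le y+x_j^\top b)-F(y+x_j^\top b)\}.$$

The indicators are those of half-spaces. For such a class, the expected supremum of a centred sum of independent terms is at most a constant times the expected Euclidean norm of the vector of envelopes (Pollard (1990), Section 7). Hence $W_n$ and $F_{n,b}-\bar F_{n,b}$ are $O_p(n^{-1/2})$ uniformly in $(y,b)$. Applying the inequality for fixed $y$, to the indicators and to their complements, also gives

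$$E\sup_{|b|\le A}|W_n(y,b)|\le C'n^{-1/2}\min\{F(y+CA),\,1-F(y-CA)\}^{1/2}.$$

This bound is integrable under the tail condition in (A3). If instead $h$ vanishes near $0$ and $1$, the range of integration lies in a fixed compact interval with probability tending to one. In either case $W_n$ contributes $O_p(n^{-1/2})$ to $U_n$, uniformly in $b$.

Choose $0<u_0<u_1<u_2<u_3<1$ with $h$ bounded away from zero on $[u_0,u_3]$. The interval $\{y:u_1\le\bar F_{n,b}(y)\le u_2\}$ lies in a fixed compact set and has length at least $(u_2-u_1)/\sup f$. On it, $b^\top m_n$ is at least a constant multiple of $|b|^2$ for large $n$. On it also, $F_{n,b}\in[u_0,u_3]$ with probability tending to one, uniformly in $b$. Since $b^\top m_n\ge0$ everywhere, there is a $c>0$ such that

$$b^\top U_n(b)\le-c|b|^2+|b|\,O_p(n^{-1/2})\qquad\text{uniformly in }|b|\le A .$$

Thus the ball contains a root with probability tending to one, and all its roots are $O_p(n^{-1/2})$.

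For uniqueness, consider a segment in $|b|\le n^{-1/4}$ with unit direction $e$, and let $v=Xe$. Except at finitely many points, the derivative of $-ne^\top U_n$ along it is, by (2.2),

$$Q_h(S)=\sum_{i=1}^nh_iv_i^2+\sum_{i=1}^n(h_i-h_{i-1})S_{i-1}v_i, \tag{6.2}$$

with the coordinates in the order of the residuals. We may also exclude the finitely many points at which two residuals with different $v_j$ are tied. Then $S_i$ is linear in $i$ within each tied block, so

$$\max_i|S_i|\le n\sup_y|m_n(y,b)+W_n(y,b)|=o_p(n).$$

Since $h$ has bounded variation, the second sum in (6.2) is $o_p(n)$. With probability tending to one, every observation with $u_1\le F(Z_j)\le u_2$ has rank in $[nu_0,nu_3]$. Moreover,

$$n^{-1}\sum_jx_jx_j^\top I\{u_1\le F(Z_j)\le u_2\}\xrightarrow{P}(u_2-u_1)\Gamma .$$

The first sum is therefore at least a positive multiple of $n$. These bounds are uniform over the segments, so two roots are impossible with probability tending to one.

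Finally, $\hat\beta_n=M_h(\hat\beta_n)$, and (6.1) gives the representation. □

In particular, when the conditions of Theorem 6.1 of Jurečková and Welsh (1990) also hold, $\hat\beta_n$ is within $O_p(n^{-1})$ of the slope of their related *M*-estimator.

Identity (6.2) shows how far this relation extends. The first sum corresponds to the *M*-estimator's derivative $\sum\psi'(r_i)v_i^2$, and is nonnegative whenever $h$ is. The second arises because the weights follow the ranks of the residuals. It is negligible when the regressors are unrelated to those ranks, but under heteroscedasticity it can be as large as the first. The Hardy inequality on $(0,1)$ is exactly the condition under which the total is never negative.
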